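# The Optimal Exponent of Best-Proof Search in Uniform Random Quantitative Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative logic programs attach a factor in $(0,1]$ to each clause. A best proof is found by evaluating a min/max tree, and alpha-beta pruning is the method proposed for this task.

The classical optimality theory of alpha-beta does not apply to these trees. Since no factor exceeds 1, a branch can be dismissed before it is completed.

This paper determines the optimal exponential rate of search for uniform random programs. These have depth $n$, $b\ge2$ clauses per goal, $k\ge2$ subgoals per clause, factors bounded away from 0, and no failing constraints. If the factors are independent with a common atomless law, finding a guaranteed best proof takes $e^{(\kappa+o(1))n}$ steps, where $\kappa$ is given by a variational formula. The lower bound holds for every correct procedure. The upper bound is attained by a single procedure which does not know the law. For approximation with a fixed positive tolerance per level, we obtain the optimal exponent also for laws with atoms.

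## 1 Introduction

A weighted grammar resolves an ambiguity by choosing the analysis of greatest weight. This is useful only if the best analysis can be found, and known to be the best, without building all the others.

Riezler [21], extending van Emden [11], gives a semantics to weighted constraint logic grammars (CLGs). The value of a goal is the maximum, over its clauses, of the clause factor times the minimum value of the subgoals. This mode of combination is chosen so that alpha-beta pruning applies. Large savings are predicted, but they are not quantified.

One might expect the answer to be the bound of Knuth and Moore [16]. On a tree of depth $n$ with $b$ clauses per goal, their form of alpha-beta examines at least $b^n$ leaves, whatever the order of search. No procedure does better if unseen leaves may have arbitrary values. In a quantitative program, however, the product of the factors on a partial branch bounds all its continuations. Optimality may therefore have a much smaller certificate. To keep it small, a procedure has to choose subgoals below which most branches lose weight quickly. To keep it valid, the procedure has to make every branch lose enough weight before it ends.

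Our purpose is to determine the best balance between these two demands. We consider uniform programs with $b\ge2$ clauses per goal, $k\ge2$ subgoals per clause, and factors bounded away from 0. The factors of different goals are independent and identically distributed. Let $e^{-cn+o(n)}$ be the value of the root. Let $e^{\Lambda(\theta)n+o(n)}$ be its value when each factor is raised to the power $\theta$ and each maximum is replaced by a sum. We show that finding a proof whose value is guaranteed to be within a factor $e^{-\varepsilon n}$ of the best takes $e^{(\kappa(\varepsilon)+o(1))n}$ steps, where
$$
\kappa(\varepsilon)=\max\Big\{\log k,\ \sup_{\theta\ge0}\big[\theta(c-\varepsilon)+\min\{\Lambda(\theta),0\}\big]\Big\}.
$$
For $\varepsilon>0$ this holds for every law. For exact search, $\varepsilon=0$, it holds when all factors are independent with a common atomless law. In both cases, finding a certificate has the same exponent as reading the smallest one.

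Earlier analyses concern other models or other quantities. For independent leaf values, Pearl [20] and Tarsi [22] determined the optimal branching factor. Trees whose leaf values accumulate along the branches are called incremental. Newborn [19] analyzed alpha-beta on them at small depths, and Boige, Boumaza and Scherrer [7] report that only limited cases have been analyzed. The root value of incremental trees is studied by Devroye and Kamoun [10], Attia et al. [4], and Angel, Ray and Spinka [3]. Search with nonnegative random costs is well understood for one player, which is the case $k=1$ [15, 23]. In that case $\Lambda$ is the free energy of a directed polymer [9]. For two players, bounds at inner nodes are used by Ibaraki [14], and certificate sizes guide the proof-number search of Allis et al. [2]. We know of no earlier determination of the optimal exponent with two players and such bounds.

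The proof has two parts. The first builds small certificates for bounds which leave some room to spare. It adjusts $\theta$ along each branch by a potential argument in the spirit of Blackwell [6], and the potential is a smoothed form of Hopf's formula [13]. The second part removes the need for spare room. For atomless laws it shows that, with very high probability, a fixed lookahead errs only rarely on every branch at once. Exact values can then be computed by a two-player form of limited discrepancy search [12].

## 2 Quantitative Programs and Best-Proof Search

We need only the propositional part of the scheme of [21]. In particular, no constraint fails. The integers $b,k\ge2$ are fixed throughout, and logarithms are natural.

**Definition 1 (uniform program).** A uniform program of depth $n$ has a root goal $o$. Each goal $u$ of depth less than $n$ is the head of $b$ clauses
$$u\leftarrow_{f_i}u_{i1}\ \&\ \dots\ \&\ u_{ik}\qquad(1\le i\le b),$$
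and all subgoals are distinct. Goals of depth $n$ are facts with factor 1. The *cost* of a clause is $C_i(u)=-\log f_i$, and we require $C_i(u)\in[0,1]$. The *height* of a goal is $n$ minus its depth.

Any range $[f_0,1]$ of factors with $f_0>0$ reduces to this one, since raising all factors to a positive power preserves the ranking of proofs.

A *proof tree* contains one clause for each of its goals, and all subgoals of that clause. Its cost is the largest total cost of one of its branches. Its value in the sense of [11, 21] is $e^{-\text{cost}}$. Put
$$
V_0(u)=0,\qquad V_{h+1}(u)=\min_i\big(C_i(u)+\max_j V_h(u_{ij})\big).\tag{1}
$$
If $u$ has height $h$, then $V(u):=V_h(u)$ is the least cost of a proof of $u$. It is also the value of a game in which a prover chooses clauses and a refuter chooses subgoals.

**Definition 2 (random program).** In a random program the vectors $(C_1(u),\dots,C_b(u))$ of different goals are independent with a common law. The law is *continuous* if, in addition, the $b$ components are independent copies of a variable $C$ without atoms.

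We regard a random program as the top of an infinite random tree, so that $V_h(u)$ is defined for all $h$. In asymptotic statements the law is fixed and $n\to\infty$.

**Definition 3 (procedure).** Let $\varepsilon\ge0$. An $\varepsilon$-procedure may read factors in any order and may use random choices. On every uniform program, every run must return a proof tree of $o$ whose factors it has read and whose cost is at most $V(o)+\varepsilon n$. A *step* is the reading of a factor or an elementary operation. Real arithmetic, comparison, $\exp$ and $\log$ count as elementary.

**Definition 4 (refutation).** A *selection* at $u$ is a finite subtree rooted at $u$ which contains, with each of its inner goals, all $b$ clauses and exactly one subgoal of each clause. A *refutation of $T$* at $u$ is a selection inside the program all of whose branches have cost at least $T$.

A refutation of $T$ shows that $V(u)\ge T$, because every proof tree of $u$ contains one of its branches. Conversely, always selecting a subgoal of largest $V$, down to depth $n$, gives a refutation of $V(u)$. We call this the *principal selection*. A proof tree of cost $P$ and a refutation of $P-\varepsilon n$ at $o$ together form a *certificate*. It can be checked in time proportional to its size.

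## 3 The Complexity of Best-Proof Search

### 3.1 The Size of Refutations

In this subsection the law is arbitrary. The following quantity counts branches with a discount for their cost.

**Definition 5 (partition sum).** For $\theta\ge0$ let $Z_0(u,\theta)=1$ and
$$Z_{h+1}(u,\theta)=\sum_i e^{-\theta C_i(u)}\min_j Z_h(u_{ij},\theta).$$

Thus $Z_h(u,\theta)$ is the minimum of $\sum_{\text{branches}}e^{-\theta\cdot\text{cost}}$ over the selections at $u$ whose branches all have length $h$. The function $\log Z_h(u,\cdot)$ is nonincreasing and $h$-Lipschitz. Every such selection has a branch of cost at most $V_h(u)$, and one of them has no cheaper branch. Hence
$$e^{-\theta V_h(u)}\le Z_h(u,\theta)\le b^he^{-\theta V_h(u)}.\tag{2}$$

We first need estimates which hold at all goals simultaneously. The amplification step in their proof follows Attia et al. [4].

**Lemma 1.** *There are a number $c\in[0,1]$ and a function $\Lambda$ with the following property. For each $\Theta$ there is $K$ such that, for large $n$, with probability at least $1-e^{-n^{4/3}}$,*
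$$|V_h(u)-ch|\le Kn^{3/4},\qquad|\log Z_h(u,\theta)-\Lambda(\theta)h|\le Kn^{3/4}$$
*for all goals $u$ of depth at most $n$, all $h\le n$ and all $\theta\in[0,\Theta]$.*

We call the program *$\Theta$-typical* if these inequalities hold.

*Proof.* Let $R_h(u)$ denote either $V_h(u)$ or $\log Z_h(u,\theta)$. Put $a_h=\mathbb ER_h$ and $A=1+\Theta+\log b$. The recursions give three facts.

1. Changing all costs at one depth changes $R_h(u)$ by at most $A$.
2. The difference $R_{h+h'}(u)-R_h(u)$ lies between the least and the greatest $R_{h'}(v)$ over the goals $v$ lying $h$ levels below $u$. In particular $|R_{h+1}-R_h|\le A$.
3. If $R_h(u_{ij})$ lies in an interval $I$ for all but at most one subgoal, then $R_{h+1}(u)$ is within $A$ of $I$. Indeed, every clause then has a subgoal with $R_h\in I$, and some clause has only such subgoals.

Iterating the third fact, if fewer than $2^s$ goals lying $s$ levels below $u$ have $R_h\notin I$, then $R_{h+s}(u)$ is within $As$ of $I$.

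Apply the bounded differences inequality [17], with the costs at each depth as one variable. For $h\le n$ it gives
$$\mathbb P(|R_h-a_h|>An^{3/4})\le2e^{-2\sqrt n}.$$
Take $s=\lceil\log_2n\rceil$. The $(bk)^s$ goals lying $s$ levels below $u$ have independent subtrees. For large $n$, the probability that $n$ or more of them deviate in this way is at most
$$\big(2(bk)^se^{-2\sqrt n}\big)^n\le e^{-n^{3/2}}.$$
So for $s\le h\le n$ we have $|R_h(u)-a_h|\le An^{3/4}+2As$, except with probability $e^{-n^{3/2}}$. For $h<s$ this bound is trivial. Take a union bound over $u$, $h$ and the multiples $\theta$ of $1/n$. The Lipschitz property covers the remaining $\theta$.

The second fact, with $n=h+h'$, now gives $a_{h+h'}=a_h+a_{h'}+O(n^{3/4})$. By de Bruijn and Erdős [8], $a_h/h$ converges whenever $a_h$ is subadditive up to an increasing error $\phi(h+h')$ with $\sum\phi(n)/n^2<\infty$. The limit is finite because $|a_h|\le Ah$. It defines $c$ and $\Lambda(\theta)$. Summing the errors along $h,2h,4h,\dots$ shows that $a_h/h$ is within $O(h^{-1/4})$ of its limit, uniformly in $\theta\le\Theta$. ∎

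**Definition 6 (exponents).** Put
$$\sigma(\tau)=\sup_{\theta\ge0}\big[\theta\tau+\min\{\Lambda(\theta),0\}\big],\qquad\kappa(\varepsilon)=\max\{\log k,\ \sigma(c-\varepsilon)\}.$$

By (2) we have $\Lambda(\theta)\le\log b-\theta c$. Hence $0\le\sigma(\tau)\le\log b$ for $\tau\le c$. Being convex, $\sigma$ is continuous on $(-\infty,c)$.

**Theorem 1 (lower bound).** *For every law, every $\varepsilon\ge0$ and every $\gamma>0$, a random program has the following property with probability tending to 1. Every run of every $\varepsilon$-procedure on it reads at least $e^{(\kappa(\varepsilon)-\gamma)n}$ factors.*

*Proof.* The returned proof tree has at least $k^{n-1}$ clauses. If $c\le\varepsilon$, then $\sigma(c-\varepsilon)=0$ and we are done. Otherwise fix $\theta\ge0$ and suppose that the program is $\theta$-typical. Put $T=V(o)-\varepsilon n$, which is positive for large $n$.

Replace every unread cost by 0. The same run is possible on the modified program, and it returns a proof of the same cost. So the modified program has $V(o)\ge T$. Take its principal selection and cut each branch as soon as its modified cost reaches $T$. The last clause on each branch has positive modified cost, and has therefore been read. Hence the number $N$ of branches is at most the number of factors read. The true cost of each branch is also at least $T$.

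Now extend each branch to depth $n$ by a selection attaining the partition sum at its end. In the original program this gives
$$Z_n(o,\theta)\le Ne^{-\theta T}\exp\big(n\max\{\Lambda(\theta),0\}+Kn^{3/4}\big).$$
The left side is at least $\exp(n\Lambda(\theta)-Kn^{3/4})$. Therefore
$$\log N\ge n\big[\theta(c-\varepsilon)+\min\{\Lambda(\theta),0\}\big]-O(n^{3/4}).$$
Choose $\theta$ so that the bracket exceeds $\sigma(c-\varepsilon)-\gamma$. ∎

A selection which is optimal for a single $\theta$ need not be a refutation, since a few of its branches may be too cheap. The next lemma overcomes this by letting $\theta$ depend on the cost still to be accumulated.

**Lemma 2.** *For each $\zeta>0$ there are a number $\Theta$ and a routine, both independent of the law, with the following property. Let $n$ be large, let the program be $\Theta$-typical, and let $\tau\le c$. Given a goal $u$ of height $h$ and a number $T\le\tau h-\zeta n$, the routine builds a refutation of $T$ at $u$ in at most*
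$$\exp\big(\sigma(\tau)h+O(n^{19/20})\big)$$
*steps.*

*Proof.* Put $\Theta=\lceil2\log b/\zeta\rceil$, $r=\lceil n^{4/5}\rceil$ and $w=n^{9/10}$. For $T\le0$ the goal $u$ alone is a refutation. For $T>0$ the hypothesis forces $c>\zeta$, and so $\Lambda(\Theta)\le-\log b$.

*The potential.* The routine estimates $\Lambda$ by
$$\tilde\Lambda(\theta)=r^{-1}\log Z_r(o,\theta).$$
This function is nonincreasing and 1-Lipschitz. It is within $O(n^{-1/20})$ of $\Lambda$ on $[0,\Theta]$. Let $\lambda$ be the least multiple of $1/n$ with $\tilde\Lambda(\lambda)\le0$. Then $\lambda<\Theta$ and $\tilde\Lambda(\lambda)\ge-1/n$.

Let $\Gamma$ be the least concave function on $[\lambda,\Theta]$ which is at least $\tilde\Lambda$ at all multiples of $1/n$. It is piecewise linear and 1-Lipschitz, and it agrees with $\tilde\Lambda$ at its breakpoints and endpoints. Define
$$U(\ell,x)=\max_{\lambda\le\theta\le\Theta}\big[\theta x+\ell\,\Gamma(\theta)-w\theta^2/2\big],$$
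and let $\theta(\ell,x)$ be the maximizer. Without the quadratic term, the maximum is attained at a point where
$$\Gamma=\tilde\Lambda\le\min\{\Lambda,0\}+O(n^{-1/20}).$$
Hence
$$U(h,T+\zeta n)\le\sigma(\tau)h+O(n^{19/20}).\tag{3}$$

Write $\theta=\theta(\ell,x)$. By strong concavity, the bracket at any $\theta'$ is at most $U(\ell,x)-w(\theta'-\theta)^2/2$. For $0\le S\le r\le\ell$, the function $\theta'S+r\Gamma(\theta')$ is $2r$-Lipschitz in $\theta'$. Since $2rd-wd^2/2\le2r^2/w$ for every $d$, we obtain
$$U(\ell-r,x-S)\le U(\ell,x)-\theta S-r\Gamma(\theta)+2r^2/w.\tag{4}$$

*The routine.* Start at $u$ with the budget $x=T+\zeta n$. At a goal $v$ of height $\ell$ with budget $x$, stop if $x\le0$ or $\ell<r$. Otherwise read the $r$ levels below $v$ and take a selection attaining $Z_r(v,\theta(\ell,x))$. Continue at each of its $b^r$ ends with the budget $x-S$, where $S$ is the cost of the branch from $v$.

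Typicality gives $\log Z_r(v,\theta)\le r\Gamma(\theta)+O(n^{3/4})$. By (4), the sum of $e^U$ over the successors of $v$ is therefore at most $e^{O(n^{3/4})}$ times the value of $e^U$ at $v$. There are at most $n^{1/5}$ rounds on a branch. Together with (3), this yields
$$\sum_{\text{stopped goals}}e^{U(\ell,x)}\le\exp\big(\sigma(\tau)h+O(n^{19/20})\big).\tag{5}$$

*Size.* Every stopped goal has $x>-r$. Taking $\theta=\lambda$ shows that $U\ge-O(n^{9/10})$ there. So (5) bounds the number of stopped goals as required. There are fewer continued goals than stopped ones, and each takes $e^{O(r)}$ steps.

*Validity.* Consider a stopped goal with $x>0$. It has $\ell<r$, and taking $\theta=\Theta$ gives $U\ge\Theta x-O(n^{9/10})$. By (5) and $\sigma(\tau)\le\log b$,
$$x\le\frac{n\log b}{\Theta}+o(n)\le\zeta n.$$
Thus every stopped goal has $x\le\zeta n$. The cost of its branch from $u$ is $T+\zeta n-x\ge T$. ∎

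### 3.2 The Stability of Values under Continuous Laws

Exact search requires a refutation of $V(o)$ itself, which Lemma 2 does not provide. To prepare for this, we show that deep costs affect $V_h$ essentially by a deterministic shift. The argument combines the sliding method for travelling fronts [5] with the bivariate uniqueness method of [1]. In this subsection the law is continuous.

For measurable $F:\mathbb R\to[0,1]$ put
$$QF(t)=1-\big(1-\mathbb E[F(t-C)^k]\big)^b,\qquad g(p)=1-(1-p^k)^b.$$
By (1), the distribution functions $F_h$ of $V_h$ satisfy $F_{h+1}=QF_h$. The operator $Q$ is monotone, commutes with translations, and is Lipschitz in the supremum norm. For nondecreasing $F$,
$$g(F(t-1))\le QF(t)\le g(F(t)).\tag{6}$$
For a distribution function $F$ and $s>0$ we also have
$$QF(t+s)-QF(t)\le b\sup_x\mathbb P(x\le C\le x+s).$$
Hence all functions $QF$ of this kind are uniformly equicontinuous.

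The Moore–Shannon inequality [18] gives $p(1-p)g'(p)>g(p)(1-g(p))$ on $(0,1)$. Moreover $g'(0)=g'(1)=0$. So $g$ has exactly one interior fixed point $\xi$, and $g'(\xi)>1$. Its iterates tend to 0 below $\xi$ and to 1 above $\xi$.

Let $m_h$ be a median of $V_h$.

**Lemma 3.** *The sequence $V_h-m_h$ is tight.*

*Proof.* Choose $r$ with $g'(\xi)^r>2$. Let $s$ be a median of the sum $S_r$ of $r$ independent costs. Linearizing at $\xi$ gives
$$Q^r(\xi+\delta1_{[0,\infty)})(s)=\xi+\delta g'(\xi)^r\,\mathbb P(S_r\le s)+O(\delta^2)>\xi+\delta$$
for small $\delta>0$. Likewise $Q^r(\xi-\delta1_{(-\infty,0]})(s)<\xi-\delta$. Fix such a $\delta$.

By continuity there is $\eta\in(0,\delta)$ with two properties. The first inequality survives if the value on $(-\infty,0)$ is lowered to $\xi-\eta$. The second survives if the value on $(0,\infty)$ is raised to $\xi+\eta$. Only values on $[-r,r]$ enter these inequalities.

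For $h\ge1$ let $w_h(x)$ be the length of the interval $\{t:|F_h(t)-\xi|<x\}$. Let $(y,y')$ be this interval for $x=\delta$.

- If $w_h(\eta)\ge r$, comparison with the two functions above gives $F_{h+r}(y'+s)>\xi+\delta$ and $F_{h+r}(y+s)<\xi-\delta$. Hence $w_{h+r}(\delta)\le w_h(\delta)$.
- If $w_h(\eta)<r$, then (6) gives $w_{h+r'}(\delta)\le r+r'$. Here $r'$ is a fixed number of iterations of $g$ which takes both $\xi-\eta$ and $\xi+\eta$ out of $[\xi-\delta,\xi+\delta]$.

Also $w_{h+1}(\delta)\le w_h(\delta)+1$ by (6). So $w_h(\delta)$ is bounded. By (6) again, the law of $V_{h+\ell}$ gives mass at least $g^\ell(\xi+\delta)-g^\ell(\xi-\delta)$ to an interval of length $w_h(\delta)+\ell$. This mass tends to 1 as $\ell\to\infty$. ∎

**Definition 7 (history).** A *history* is a sequence $(F_j)_{j\le0}$ of distribution functions which satisfies $F_{j+1}=QF_j$ and is tight after centering at the medians. A history of the form $F_j(t)=\Phi(t-aj)$ is a *wave* of speed $a$.

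By (6) and tightness, consecutive medians of a history differ by a bounded amount. Suppose that we move the origin to a sequence of times and to the medians at those times. Then a subsequence converges to a history, uniformly in $t$ for each $j$. We call this *passing to a limit*. By Lemma 3, the same can be done with the laws of $V_h$ as $h\to\infty$.

**Lemma 4.** *Let $F$ be a history with medians $\mu_j$.*

**(i)** *Let $G$ be a history with $G_j\ge F_j$ for all $j$, and suppose that $G_0(t_0)=F_0(t_0)$ for some $t_0$. Then $\|G_j-F_j\|_\infty\to0$ as $j\to-\infty$.*

**(ii)** *Let $(G_j)_{j\le0}$ be distribution functions which are tight about their medians $\mu'_j$. Suppose that $G_{j+1}\ge QG_j$ and $\sup_j(\mu'_j-\mu_j)<\infty$. Then there is a least $s$ such that $G_j(\cdot+s)\ge F_j$ for all $j$. For this $s$ there are $j_i$ and $t_i$, with $t_i-\mu_{j_i}$ bounded, such that*
$$G_{j_i}(t_i+s)-F_{j_i}(t_i)\to0.$$

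*Proof.* **(i)** Let $\Omega$ be the support of $C$, with endpoints $\omega_-<\omega_+$. Let $r\Omega$ be the set of sums of $r$ of its elements. The two polynomials in the definition of $Q$ are strictly increasing on $[0,1]$, and all functions involved are continuous. So equality propagates backwards: $F_{-r}=G_{-r}$ on $t_0-r\Omega$.

Fix a small $\delta>0$. Since $C$ has no atoms, there are $x>\omega_-$ and $x'<\omega_+$ such that
$$F_j(t)\le\delta\ \Longrightarrow\ F_{j+1}(t+x)\le b\big(\mathbb P(C<x)+\delta^k\big)\le\delta,$$
$$F_j(t)\ge1-\delta\ \Longrightarrow\ 1-F_{j+1}(t+x')\le\big(\mathbb P(C>x')+k\delta\big)^b\le\delta.$$
With tightness, this gives $rx-O(1)\le\mu_0-\mu_{-r}\le rx'+O(1)$.

Given $\eta>0$, choose two distinct points of $\Omega$ at distance less than $\eta$. For some $N$, the sums of $N$ terms taken from these two points are $\eta$-dense in an interval of length 1. Adding $r-N$ terms from $\{\omega_-,\omega_+\}$ shows that $r\Omega$ is $\eta$-dense in $[r\omega_-+N,\ r\omega_+-N]$.

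So for every $M$ and all large $r$, the functions $F_{-r}$ and $G_{-r}$ agree on a set which is $\eta$-dense in $[\mu_{-r}-M,\mu_{-r}+M]$. Equicontinuity controls their difference inside this interval. Monotonicity and tightness control it outside.

**(ii)** Put $p_0=1/(2bk^2)$. Suppose that two functions are both at most $p_0$ on $[t-1,t]$, or both at least $1-p_0$ there. Differentiation shows that their images under $Q$ differ at $t$ by at most half their supremum distance.

Choose $M$ with $F_j(\mu_j-M)\le p_0$ and $G_j(\mu'_j+M-1)\ge1-p_0$ for all $j$. Put
$$I_j(s)=[\mu_{j-1}-M,\ \mu'_{j-1}+M-s],\qquad d_j=\sup_t\big(F_j(t)-G_j(t+s)\big)^+.$$
To the left of $I_j(s)$, compare $F_{j-1}$ with $\min\{F_{j-1},G_{j-1}(\cdot+s)\}$. To the right, compare $G_{j-1}(\cdot+s)$ with the corresponding maximum. In both cases we get $F_j(t)-G_j(t+s)\le d_{j-1}/2$.

Consequently, if $G_j(\cdot+s)\ge F_j$ on every $I_j(s)$, then $d_j\le d_{j-1}/2$ for all $j$. Since $d_j\le1$, all $d_j$ vanish. For large $s$ the intervals are empty, so such an $s$ works. By right continuity there is a least $s$ that works.

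Suppose that for this $s$ the differences $G_j(t+s)-F_j(t)$ were bounded away from 0 on the intervals $I_j(s)$ enlarged by 1 on each side. By equicontinuity of the $F_j$, a slightly smaller $s'$ would work on every $I_j(s')$, and hence everywhere. This is impossible. The enlarged intervals lie within a bounded distance of $\mu_j$, so they contain the required points $t_i$. ∎

**Lemma 5.** *There are a strictly increasing distribution function $\Phi$ and a number $a$ such that every history is a translate of the wave $\Phi(t-aj)$.*

*Proof.* Let $\Phi$ and $\Phi'$ be the profiles of two waves with speeds $a\le a'$. Lemma 4(ii) gives $\Phi'(t-a'j+s)\ge\Phi(t-aj)$ for $j\le0$. Applying $Q$ extends this to all $j>0$, which forces $a=a'$. The points $t_i-\mu_{j_i}$ then accumulate, so $\Phi'(\cdot+s)$ and $\Phi$ agree somewhere. By Lemma 4(i) they agree everywhere.

If $\Phi(t)=\Phi(t+s)$ for some $t$ and some $s>0$, then Lemma 4(i) gives $\Phi=\Phi(\cdot+s)$, which is absurd. So there is at most one wave up to translation, and its profile is strictly increasing.

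Now let $F$ be any history. Apply Lemma 4(ii) with $G_j=F_{j-1}$, obtaining $F_{j-1}(\cdot+s)\ge F_j$. Passing to a limit along the times $j_i$ gives a history in which this inequality holds with equality at one point. By Lemma 4(i), a further limit towards time $-\infty$ is a wave of speed $-s$. Thus a wave exists, its speed is $a=-s$, and $F_{j-1}(\cdot-a)\ge F_j$.

Exchanging the roles of $F_j$ and $F_{j-1}$ gives $F_j(\cdot+a)\ge F_{j-1}$ in the same way. Hence $F$ is a wave. ∎

We can now compare different depths on the same random tree.

**Proposition 1.** *For a continuous law, $m_{h+1}-m_h$ converges, and*
$$(V_h(o)-m_h)-(V_{h'}(o)-m_{h'})\to0$$
*in probability as $h,h'\to\infty$.*

*Proof.* Normalize $\Phi(0)=1/2$. Take any sequence of pairs $h,h'\to\infty$. Along a subsequence, for each $j\le0$, the pair $(V_{h+j}-m_h,\ V_{h'+j}-m_{h'})$ converges in law to a pair $(X_j,X'_j)$. These pairs obey (1), with the same costs in both coordinates. By Lemma 5 both marginals are $F_j=\Phi(\cdot-aj)$. In particular $m_h-m_{h-1}\to a$.

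Let $G_j$ be the distribution function of $\max\{X_j,X'_j\}$. Then $2F_j-1\le G_j\le F_j$. Monotonicity of (1) gives $G_{j+1}\ge QG_j$. Let $s$ be the least shift of Lemma 4(ii). If $s\le0$, then $G_0=F_0$. This means $X_0=X'_0$ almost surely, as required.

Suppose that $s>0$. Passing to a limit of the joint laws, we may assume that $G_0(t+s)=F_0(t)$ for some $t$. Put $y=t+s$. Then
$$G_0(y)\ge QG_{-1}(y)\ge QF_{-1}(t)=G_0(y).$$
Here $G_0(y)$ is the probability that each coordinate has a clause of value at most $y$. The number $QG_{-1}(y)$ is the probability that a single clause has value at most $y$ in both coordinates.

Let $p$ be the probability that a given clause does so in the first coordinate only. As the marginals agree, $p$ is also the probability for the second coordinate only. The event that clause 1 is of the first kind and all other clauses are of the second kind shows that $G_0(y)-QG_{-1}(y)\ge p^b$. So $p=0$, and hence $G_0(y)=F_0(y)$. This gives $\Phi(t+s)=\Phi(t)$, contrary to Lemma 5. ∎

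### 3.3 An Optimal Search Procedure

Proposition 1 says that lookahead is usually right at a given goal. We need a statement about all branches, and for this we keep the horizon fixed over blocks of levels.

**Definition 8 (advice).** Fix a block length $L$. A goal of depth $j$ has the horizon $H=\min\{n,(\lfloor j/L\rfloor+2)L\}$. Its *advice* consists of a clause, and a subgoal of each of its clauses, which are optimal in the program cut off at depth $H$. The goal is *misleading* if one of these choices is not optimal in the full program. It is *$\eta$-close* if two of its clause values $C_i+\max_lV(u_{il})$ differ by at most $\eta$.

**Lemma 6.** *For a continuous law and each $\delta\in(0,1)$ there are $L$ and $\eta>0$ with the following property. For large $n$, with probability at least $1-(bk)^{-n}$, every branch contains at most $\delta n$ misleading goals and at most $\delta n$ goals which are $\eta$-close.*

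*Proof.* Fix a branch $u_0,\dots,u_n$. Suppose that for each $j$ we have an event determined by the subtree of $u_j$, whose conditional probability given the subtree of $u_{j+1}$ is at most $p$. Then $xn$ or more of these events occur with probability at most $2^np^{xn}$. If $p^x\le(2bk)^{-2}$, a union bound excludes this on all branches, except with probability $(2bk)^{-n}$. We use this estimate three times.

First, a goal is $\eta$-close with conditional probability tending to 0 with $\eta$, since its clause costs are independent and atomless. This proves the second assertion for all small $\eta$.

Goals with horizon $n$ are not misleading. Consider a block with horizon $H<n$. For $H-2L\le j\le H-L$ put $\nu_j=m_{n-j}-m_{H-j}$. For a goal $v$ of depth $j$ put
$$\hat V(v)=V_{H-j}(v)+\nu_j.$$
The shift $\nu_j$ does not affect the advice. Write $e_j=|V(u_j)-\hat V(u_j)|$.

At a level $j$ of the block, write $x=V(u_{j+1})$ and $\hat x=\hat V(u_{j+1})$. Let $C$ be the cost of the clause leading to $u_{j+1}$. Call the other $bk-1$ subgoals of $u_j$ *side goals*. The *total* of a side goal is its value $V$ plus the cost of its clause. Consider two conditions.

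- **(a)** Every side goal has $|V-\hat V|\le\gamma$.
- **(b)** Every side goal has $|V-m_{n-j-1}|\le M$. Moreover, the totals differ by more than $\eta$ from each other, from $C+x$, and from $C+\hat x$.

By tightness and equicontinuity, we can choose $M$ and $\eta$ independently of $L$ so that (b) fails with arbitrarily small conditional probability. By the estimate above, we may then assume that (b) fails at most $\delta n/3$ times on each branch.

Put $\gamma=\delta\eta/6$ and $D=1+(2M+1)/\eta$. By Proposition 1 we can choose $L\ge12D/\delta$ so large that $|\nu_j-\nu_{j+1}|\le\gamma$ and (a) fails with arbitrarily small probability. We may then assume that (a) fails at most $\delta n/(12D)$ times on each branch.

It remains to count the misleading goals. We have $V(u_j)=\phi(x)$, where
$$\phi(z)=\min\{B,\ C+\max\{A,z\}\}.$$
Here $A$ is the largest value of a side goal in the same clause, and $B$ is the least value of another clause. The map $\phi$ is 1-Lipschitz. Under (a),
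$$e_j\le|\phi(x)-\phi(\hat x)|+2\gamma\le e_{j+1}+2\gamma.\tag{7}$$

Suppose that (a) and (b) hold and $u_j$ is misleading. Since $2\gamma<\eta$, the advice is unchanged if the side goals are given their true values. So either $A$ lies between $x$ and $\hat x$, or $B$ lies between $C+\max\{A,x\}$ and $C+\max\{A,\hat x\}$. In either case (b) shows that $\phi$ shortens the distance between $x$ and $\hat x$ by at least $\eta$. By (b), the range of $\phi$ also has length at most $2M+1$. Hence
$$e_j\le e_{j+1}+2\gamma-\eta\qquad\text{and}\qquad e_j\le2M+1+2\gamma.\tag{8}$$

Take a maximal run of $\ell$ consecutive levels of one block which satisfy (a), and read it upwards. Use the second inequality of (8) at its first misleading level satisfying (b). From there on use (7) and the first inequality of (8). Since $e_j\ge0$, the run has at most $D+2\gamma\ell/\eta$ misleading levels satisfying (b).

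If (a) fails $N$ times on the branch, there are at most $N+n/L+1$ runs. For $n\ge L$ the number of misleading goals is therefore at most
$$\delta n/3+N+(N+n/L+1)D+2\gamma n/\eta\le\delta n.$$
The three exceptional events have total probability at most $3(2bk)^{-n}\le(bk)^{-n}$. ∎

**Theorem 2 (optimality).** *There is a single deterministic procedure, given $b,k,n,\varepsilon$ but not the law, which is an $\varepsilon$-procedure for every $\varepsilon\ge0$. Its expected number of steps on a random program is $e^{(\kappa(\varepsilon)+o(1))n}$ in each of the following cases:*

**(i)** *$\varepsilon>0$ is fixed and the law is arbitrary;*

**(ii)** *$\varepsilon=0$ and the law is continuous.*

*Proof.* By Theorem 1 only the upper bound is needed. We describe countably many *trials*, indexed by rational parameters. Each tries to produce a certificate and checks its result. The procedure interleaves all trials and an exhaustive search, giving each a fixed positive share of the steps. It returns the proof tree of the first valid certificate. So it is always correct, and it takes $O((bk)^n)$ steps in the worst case.

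Events of probability $O((bk)^{-n})$ therefore contribute only a constant to the expectation. For each $\gamma>0$, it suffices to find one trial which succeeds within $e^{(\kappa(\varepsilon)+\gamma)n}$ steps outside such an event. In particular, we may assume the conclusion of Lemma 1, and in case (ii) that of Lemma 6.

**(i)** The trial has a parameter $\zeta\in(0,\varepsilon/2)$. It builds a proof tree in blocks of $r=\lceil n^{4/5}\rceil$ levels, taking an optimal partial proof in each block. This needs $k^ne^{O(r)}$ steps. By Lemma 1 the resulting cost is $P\le cn+O(n^{19/20})$.

For large $n$, Lemma 2 applies at $o$ with $T=P-\varepsilon n$ and $\tau=c-\varepsilon+2\zeta$. It completes the certificate in $e^{\sigma(\tau)n+o(n)}$ steps. As $\zeta\to0$, we have $\sigma(\tau)\to\sigma(c-\varepsilon)$.

**(ii)** The trial has parameters $\delta,L,\zeta$. Given $\delta$, take $L$ and $\eta$ from Lemma 6, and take $\zeta\le\delta\eta/2$.

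We use the following count. Take a tree with at most $2n$ levels and degree at most $bk$, and designate one child of each node. The number of nodes reached with at most $2\delta n$ departures from designated children is at most
$$(2n+1)\sum_{i\le2\delta n}\binom{2n}{i}(bk)^i\le e^{\rho n+o(n)},$$
where $\rho=\rho(\delta)\to0$ as $\delta\to0$.

*Computing values.* From a goal $u$, consider the game in which each player may depart from the advice at most $\delta n$ times. Every branch has at most $\delta n$ misleading goals. So either player can play optimally for the full game while keeping this restriction, by following the advice whenever it is optimal. The restricted game therefore has value $V(u)$. The advice at a goal takes $O((bk)^{2L})$ steps, so the trial can compute any $V(u)$ in $e^{\rho n+o(n)}$ steps.

These values are not certified, and they serve only to guide the construction. With them the trial builds an optimal proof tree in $k^ne^{\rho n+o(n)}$ steps.

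*Building the refutation.* Let $S(u)$ be the cost of the branch from $o$ to $u$. Call $S(u)+V(u)-V(o)$ the *slack* of $u$. Along the principal selection the slack starts at 0. At each goal it increases by the excess of the chosen clause value over the least one.

The trial follows the principal selection as long as the slack is at most $2\zeta n$. A nonoptimal clause at a goal which is not $\eta$-close raises the slack by more than $\eta$. So a branch with slack at most $2\zeta n$ departs from a designated optimal clause at most
$$\delta n+2\zeta n/\eta\le2\delta n$$
times. This part of the selection therefore has at most $e^{\rho n+o(n)}$ goals. Those of its branches which reach depth $n$ have cost at least $V(o)$.

Let $u$, of height $h$, be the first goal on a branch whose slack exceeds $2\zeta n$. The cost still required below $u$ is
$$T=V(o)-S(u)<V(u)-2\zeta n\le ch-\zeta n$$
for large $n$. Lemma 2, with $\tau=c$, supplies a refutation of $T$ at $u$ in $e^{\sigma(c)n+o(n)}$ steps. Attaching these refutations gives a refutation of $V(o)$.

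The trial takes at most $e^{(\kappa(0)+2\rho)n+o(n)}$ steps in all, and $\rho$ can be made arbitrarily small. ∎

A small example shows how the formula is evaluated.

**Example 1.** Let $k=2$, and give every goal three clauses with the factors $.9$, $.7$ and $.5$. Then $c=-\log.9$ and
$$\Lambda(\theta)=\log(.9^\theta+.7^\theta+.5^\theta).$$
This function vanishes at $\lambda\approx3.80$, and $\theta c+\Lambda(\theta)$ is decreasing. Hence $\sigma(\tau)=\lambda\tau$ for $0\le\tau\le c$, and $e^{\sigma(c)}\approx1.49$. For each $\varepsilon>0$, the search is therefore dominated by the proof tree and takes $2^{n+o(n)}$ steps. The Knuth–Moore bound is $3^n$, and the whole tree has order $6^n$ nodes.

## 4 Best-Proof Search and Weighted CLGs

For a weighted CLG, a proof tree represents an analysis, and a refutation shows that no better analysis exists. The two terms of $\kappa$ are the exponents of these two objects. The case of most interest for grammars is $b>k$, with many alternative rules and short right-hand sides.

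**Corollary 1.** **(i)** *For every continuous law, $\sigma(c)<\log b$. Hence for $b>k$, exact search is exponentially faster than alpha-beta in the form of [16], under any ordering.*

**(ii)** *If the costs are independent and uniform on $[0,1]$, then $e^{\kappa(0)}\le(2k)^{2k}$ for every $b$.*

*Proof.* Summing over the branches of the principal selection, with costs $S\ge V(o)$, we have
$$Z_n(o,\theta)e^{\theta V(o)}\le\sum e^{-\theta(S-V(o))}.\tag{9}$$

**(i)** Apply Lemma 6 with $\delta=1/2$. At each goal, sum $e^{-\theta d}$ over the $b$ increments $d$ of the slack. This local sum is at most $b$. If the goal is not $\eta$-close, it is at most $1+(b-1)e^{-\theta\eta}$. By induction on the height, the right side of (9) is at most the largest product of local sums along a branch. Hence
$$\theta c+\Lambda(\theta)\le\tfrac12\log b+\tfrac12\log\big(1+(b-1)e^{-\theta\eta}\big).$$
For $\theta\ge\frac12\log b$ this is bounded away from $\log b$. For smaller $\theta$, the expression defining $\sigma(c)$ is at most $\theta c\le\frac12\log b$.

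**(ii)** The right side of (9) is nonincreasing in $\theta$. The sum of $e^{-bkS}$ over all branches of the program has expectation $(bk\,\mathbb Ee^{-bkC})^n\le1$. By Markov's inequality and Lemma 1, $\theta c+\Lambda(\theta)\le bkc$ for $\theta\ge bk$. For smaller $\theta$ we have $\theta c\le bkc$. So $\sigma(c)\le bkc$.

Put $x=2\log(2k)/b$ and $p=1-1/(2k)$, so that $p^k\ge1/2$. If $x\ge1$, then $c\le x$ trivially. Otherwise $F_h(hx)\ge p$ implies
$$F_{h+1}((h+1)x)\ge1-(1-x/2)^b\ge p.$$
By induction and Lemma 1, again $c\le x$. Thus $\sigma(c)\le2k\log(2k)$. ∎

As noted in [21], probabilistic CLGs use the product of the subgoal values in place of their minimum. For exact search the difference is substantial.

**Proposition 2.** *Let the law be continuous, and let the cost of a proof tree be the sum of all its clause costs. Then every 0-procedure reads $\Omega((bk)^n)$ factors in expectation.*

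*Proof.* Now $V(u)=\min_i\big(C_i(u)+\sum_jV(u_{ij})\big)$. Let $V'$ be the value after all unread costs are replaced by 0, and put $s(u)=V(u)-V'(u)\ge0$. As in Theorem 1, correctness forces $s(o)=0$. For each clause $i$,
$$\sum_js(u_{ij})\le s(u)+C_i(u)+\sum_jV(u_{ij})-V(u).$$
Let $v_h$ be the expected value of a goal of height $h$, and let $s_h$ be the expected average of $s$ at that height. Then
$$ks_{h-1}\le s_h+d_h,\qquad d_h:=\mathbb EC+kv_{h-1}-v_h\ge0.$$
By telescoping, $\sum_{h\ge1}d_h/k^h\le\mathbb EC/(k-1)$. Since $s_n=0$, we get $s_h/k^h\le\sum_{\ell>h}d_\ell/k^\ell$. This tends to 0 with $h$, uniformly in $n$.

A goal of height $h$ has at most $b^{2k^{h-1}}$ proof trees, each with $k^{h-1}$ lowest clauses. Choose $\eta>0$ with $2b^2\sqrt{\mathbb P(C<\eta)}\le1/4$. By a union bound, with probability at least $3/4$, at least half of the lowest clauses of every such proof cost $\eta$ or more. In that case $V(u)\ge\eta k^{h-1}/2$.

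If nothing below $u$ is read, then $s(u)=V(u)$. For a large fixed $h$, Markov's inequality shows that the expected fraction of goals of height $h$ with $s(u)\ge\eta k^{h-1}/2$ is at most $1/4$. So, in expectation, at least half of the $(bk)^{n-h}$ disjoint subtrees of height $h$ contain a factor that is read. ∎

## 5 Conclusion

We determined the optimal exponent of best-proof search in uniform random quantitative programs with factors bounded away from 0. The result covers exact search for continuous laws and search with a fixed positive tolerance per level for all laws. In these cases a procedure which knows nothing of the law matches the smallest certificate up to a subexponential factor. For continuous laws, the minimum mode allows exponential savings in exact search, whereas the product mode allows only a constant factor.

Several questions remain. The quantities $c$ and $\Lambda$ are defined by limits, and we have no general closed form for them. For laws with atoms, Theorem 1 applies to exact search, but we have not proved a matching upper bound. Finally, our model excludes failing constraints and variables shared between subgoals. Both have to be treated before these exponents can be claimed for general weighted CLGs.

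## References

1. D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Annals of Applied Probability* 15, 2005.
2. L. V. Allis, M. van der Meulen and H. J. van den Herik. Proof-number search. *Artificial Intelligence* 66, 1994.
3. O. Angel, G. Ray and Y. Spinka. A noisy min-max game on trees. arXiv:2605.11539, 2026.
4. L. Attia, L. Lichev, D. Mitsche, R. Saona and B. Ziliotto. Zero-sum random games on directed graphs. arXiv:2401.16252, 2024.
5. H. Berestycki and F. Hamel. Generalized travelling waves for reaction-diffusion equations. *Contemporary Mathematics* 446, 2007.
6. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1956.
7. R. Boige, A. Boumaza and B. Scherrer. AlphaBeta is not as good as you think: a simple class of synthetic games for a better analysis of deterministic game-solving algorithms. arXiv:2506.21996, 2025.
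8. N. G. de Bruijn and P. Erdős. Some linear and some quadratic recursion formulas II. *Indagationes Mathematicae* 14, 1952.
9. B. Derrida and H. Spohn. Polymers on disordered trees, spin glasses, and traveling waves. *Journal of Statistical Physics* 51, 1988.
10. L. Devroye and O. Kamoun. Random minimax game trees. In *Random Discrete Structures*, Springer, 1996.
11. M. H. van Emden. Quantitative deduction and its fixpoint theory. *Journal of Logic Programming* 3, 1986.
12. W. D. Harvey and M. L. Ginsberg. Limited discrepancy search. In *Proceedings of IJCAI*, 1995.
13. E. Hopf. Generalized solutions of non-linear equations of first order. *Journal of Mathematics and Mechanics* 14, 1965.
14. T. Ibaraki. Generalization of alpha-beta and SSS\* search procedures. *Artificial Intelligence* 29, 1986.
15. R. M. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence* 21, 1983.
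16. D. E. Knuth and R. W. Moore. An analysis of alpha-beta pruning. *Artificial Intelligence* 6, 1975.
17. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989.
18. E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute* 262, 1956.
19. M. M. Newborn. The efficiency of the alpha-beta search on trees with branch-dependent terminal node scores. *Artificial Intelligence* 8, 1977.
20. J. Pearl. The solution for the branching factor of the alpha-beta pruning algorithm and its optimality. *Communications of the ACM* 25, 1982.
21. S. Riezler. Quantitative constraint logic programming for weighted grammar applications. arXiv:cmp-lg/9705006, 1997.
22. M. Tarsi. Optimal search on some game trees. *Journal of the ACM* 30, 1983.
23. W. Zhang and R. E. Korf. Performance of linear-space search algorithms. *Artificial Intelligence* 79, 1995.
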